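# Differentiable closed-form expressions for functions of matrices with repeated eigenvalues

Claude

*Autonomous unpublished manuscript*

**Abstract.** Closed-form eigenvalues are used to express functions of small matrices in a way that can be differentiated symbolically. At a triple eigenvalue the usual expressions contain singular intermediate steps, even when the matrix function is analytic. We determine when this can be avoided. A finite composition of arithmetic operations and arbitrary auxiliary functions is called *regular* at a matrix if every step is infinitely differentiable there. Let $f$ be analytic and let the auxiliary functions have one variable. We prove that, for symmetric $3\times3$ matrices, $f(\mathbf A)$ has a closed form that is regular at a multiple of the identity if and only if $f$ is built from complex rational functions and cube roots. Hence the exponential, the logarithm, the square root and the polar rotation have no such form. The cube root has one, which we derive from an identity of Ramanujan. For $n\times n$ matrices with $n\ge4$ only rational functions remain. For $n\ge5$ this is still true with auxiliary functions of up to $\lfloor n/2\rfloor$ variables. For $n=4$, two variables give exactly the functions built from square roots.

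**Keywords:** matrix functions, repeated eigenvalues, symbolic differentiation, polar decomposition, superposition of functions

## 1 Introduction and motivation

Let $\mathbf A$ be a real symmetric $3\times3$ matrix with invariants $I_1=\operatorname{tr}\mathbf A$, $J_2=\frac12\operatorname{tr}((\operatorname{dev}\mathbf A)^2)$ and $J_3=\det(\operatorname{dev}\mathbf A)$. The usual closed form for a function of $\mathbf A$ is

$$
f(\mathbf A)=\sum_{i=1}^3 f(\lambda_i)\mathbf E_i,\qquad
\lambda_i=\frac{I_1}{3}+2\sqrt{\frac{J_2}{3}}\cos\frac{\varphi+2\pi i}{3},\qquad
\varphi=\arccos\frac{3\sqrt3\,J_3}{2J_2^{3/2}},\tag{1}
$$

where the $\mathbf E_i$ are eigenprojectors. Habera and Zilian [1, 2] rearranged the eigenvalue formula to reduce its rounding errors near repeated eigenvalues. One of their reasons for preferring a closed form to an iteration is that it can be differentiated symbolically, which yields eigenprojectors, matrix functions and their derivatives.

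This use meets a difficulty that is already present in exact arithmetic. At $\mathbf A=\mathbf I$, Eq. (1) takes the square root of zero and divides zero by zero. The chain rule cannot be applied, although $f(\mathbf A)$ is analytic whenever $f$ is. In solid mechanics this input is the undeformed state, from which a simulation typically starts. For $2\times2$ matrices there are better formulas for the standard functions. For example, every step of

$$
\mathbf A^{1/2}=\frac{\mathbf A+\sqrt{\det\mathbf A}\,\mathbf I}{\sqrt{\operatorname{tr}\mathbf A+2\sqrt{\det\mathbf A}}}\tag{2}
$$

is smooth at every positive definite matrix. We ask whether formulas of this quality exist in three or more dimensions.

Hoger and Carlson [3] and Franca [4] expressed the $3\times3$ square root through invariants. Their formulas rest on the solution of a cubic or quartic that has a triple root at $\mathbf A=\mathbf I$. Miehe [5] treated coincident eigenvalues by perturbing them. Hudobivnik and Korelc [6] combined automatic differentiation with series expansions near such points. Most recently, Chitalu [7] separated the removable singularities of corotated elasticity from the true ones. There the rotation and its derivative are rational in the deformation gradient and in one root of a quartic, and this root remains simple in the undeformed state. Smooth results are thus available by implicit definitions or case distinctions. To our knowledge, the existence of an analogue of Eq. (2) has not been decided.

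We decide it for every analytic $f$. We allow arbitrary smooth auxiliary functions, including ones designed for the given $f$, and restrict only their number of variables. The answer at a multiple of the identity (Theorem 1) is as follows.

| Matrix size | Variables per auxiliary function | A regular closed form exists exactly when $f$ is |
|---|---|---|
| $n=3$ | $1$ | built from rational functions and cube roots |
| $n=4$ | $1$ | rational |
| $n=4$ | $2$ | built from rational functions and square roots |
| $n\ge5$ | at most $\lfloor n/2\rfloor$ | rational |

The question is a local relative of Hilbert's thirteenth problem; see Farb and Wolfson [8] for the algebraic version, which concerns generic points. Ostrowski [9] excluded analytic superpositions for a function that satisfies no algebraic differential equation. That method cannot apply to the $3\times3$ square root or exponential, for which Eq. (1) is an analytic superposition at generic points. The closest earlier argument is due to Khovanskii [10]. He used the fact that algebroid functions of one variable have cyclic local monodromy to obstruct representations of a *multivalued* function at a branch point. Our target functions are single-valued and analytic at the point in question, and may even be entire.

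Our proof starts from a version of Khovanskii's observation: one call to a smooth function cannot distinguish certain permutations of the eigenvalues (Section 4). We then follow this symmetry through an arbitrary sequence of calls. For transcendental $f$ we use Kähler differentials, in the manner of Ax [11] and Rosenlicht [12] (Section 5). For algebraic $f$ we use a chain of Galois groups (Section 6). In both cases a permutation of prime order $\ell$ is forced to act unipotently. It can do so nontrivially only in characteristic $\ell$, and this is the origin of the cube roots and square roots in the table. Section 7 constructs the exceptional formulas, and Section 8 gives the consequences for mechanics.

## 2 Regular closed forms

A *closed form of arity $k$* and length $s$ is a sequence $v_1,\dots,v_s$ of scalar functions of $\mathbf A$. Each term is one of the following:

- an entry of $\mathbf A$ or a complex constant;
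- the sum or the product of two earlier terms;
- a *call* $\phi(v_{i_1},\dots,v_{i_k})$ of a function $\phi$, called a *primitive*, on earlier terms.

Each call may use a different primitive. Division is provided by the primitive $1/z$.

The closed form is *regular at $\mathbf A_0$* if every primitive is smooth near the point where it is evaluated for $\mathbf A=\mathbf A_0$. Smooth means holomorphic or, when the arguments are real, of class $C^\infty$. The closed form *represents* a matrix function if each entry of that function equals some $v_i$ for all real symmetric $\mathbf A$ near $\mathbf A_0$. Requiring correctness only for symmetric matrices makes the negative results stronger. Regular closed forms of a given arity are preserved by composition and, by the chain rule, by partial differentiation.

Taking Taylor series at $\mathbf A_0$ produces a *formal closed form*. Its terms are formal power series in the independent entries of $\mathbf A-\mathbf A_0$. A call becomes

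$$
\hat\phi(t_1,\dots,t_k),\qquad t_a=v_{i_a}-v_{i_a}(\mathbf A_0),\tag{3}
$$

where $\hat\phi$ is a formal power series. In a general formal closed form we allow any complex power series $\hat\phi$.

For an algebraic function $f(x)$, let $G_f$ be the Galois group of its minimal polynomial over $\mathbb C(x)$. For a prime $\ell$, we say that $f$ is *built from $\ell$-th roots* if it lies in the last field of a tower

$$
\mathbb C(x)=F_0\subset F_1\subset\dots\subset F_r,\qquad F_{i+1}=F_i(w_i),\quad w_i^\ell\in F_i.\tag{4}
$$

This holds if and only if $f$ is algebraic and $G_f$ is an $\ell$-group. Indeed, the normal closure of the tower is again obtained by adjoining $\ell$-th roots, so its degree is a power of $\ell$. Conversely, any subgroup of an $\ell$-group is joined to the whole group by a chain in which each term is normal of index $\ell$ in the next. Kummer theory then gives a tower (4) with $F_r=\mathbb C(x,f)$.

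The *essential dimension* $\operatorname{ed}(S_n)$ of the symmetric group is the least transcendence degree over $\mathbb C$ of an $S_n$-stable subfield of $\mathbb C(\lambda_1,\dots,\lambda_n)$ on which $S_n$ acts faithfully. We use the following values from Buhler and Reichstein [13]:

$$
\operatorname{ed}(S_3)=1,\qquad \operatorname{ed}(S_4)=2,\qquad \operatorname{ed}(S_n)\ge\lfloor n/2\rfloor .
$$

**Theorem 1.** *Let $n\ge3$ and $1\le k\le\operatorname{ed}(S_n)$, and let $f$ be holomorphic near $\lambda_0\in\mathbb R$. The function $f(\mathbf A)$ of a symmetric $n\times n$ matrix is represented by a closed form of arity $k$ that is regular at $\lambda_0\mathbf I$ if and only if*

1. *$f$ is built from cube roots, when $(n,k)=(3,1)$;*
2. *$f$ is built from square roots, when $(n,k)=(4,2)$;*
3. *$f$ is rational, in all other cases.*

*These conditions are necessary even for a formal closed form.*

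After a shift we may take $\lambda_0=0$. In Sections 3–6 we fix $n$ and $k$ as in the theorem and assume that $f(\mathbf A)$ has a formal closed form of arity $k$ at $\mathbf 0$.

## 3 Test matrix

We evaluate the closed form on a single matrix whose eigenvalues are independent variables $\lambda=(\lambda_1,\dots,\lambda_n)$. The computation takes place in the field $L$ of formal sums

$$
g=\sum_{d\ge d_0}g_d,\qquad g_d\in\mathbb C(\lambda)\ \text{homogeneous of degree } d\in\mathbb Z .
$$

For $g\neq0$, the first nonzero summand is the *leading term* $\operatorname{lt}(g)$, and its degree is the *order* of $g$. The field $L$ contains $\mathbb C(\lambda)$ and $\mathbb C[[\lambda]]$.

The group $S_n$ and the derivations $\partial_i=\partial/\partial\lambda_i$ act termwise, with $\sigma\partial_i\sigma^{-1}=\partial_{\sigma(i)}$. We write $\nabla g=(\partial_1g,\dots,\partial_ng)$. Formal power series can be evaluated at elements of positive order. This evaluation commutes with $S_n$ and obeys the chain rule. The subfield $L_i=\mathbb C((\lambda_i))$ is the common kernel of the $\partial_j$ with $j\ne i$. Finally, let $K_0=\mathbb C(e_1,\dots,e_n)$, where the $e_r$ are the elementary symmetric polynomials in $\lambda$.

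**Lemma 2.** *There is a matrix $\mathbf A_*=\mathbf A_*^{\mathsf T}$ with eigenvalues $\lambda_1,\dots,\lambda_n$ whose entries lie in $K_0$ and are homogeneous of degree one.*

*Proof.* Let $\mathbf T$ be the Toeplitz upper Hessenberg matrix with $T_{i+1,i}=e_1$ and $T_{i,i+r-1}=c_r$ for $r\ge1$. In the expansion of a principal minor, a nonzero cycle of length $r$ runs through $r$ consecutive indices and has weight $e_1^{r-1}c_r$. The sum of the principal $r\times r$ minors is therefore

$$
(-1)^{r-1}(n-r+1)\,e_1^{r-1}c_r+P_r(e_1,c_1,\dots,c_{r-1}),
$$

where $P_r$ is a homogeneous polynomial of degree $r$. Equating this to $e_r$ determines $c_1,\dots,c_n\in K_0$ successively, each homogeneous of degree one.

If $\mathbf P$ is the reversal matrix, then $\mathbf P\mathbf T$ is symmetric. Write $\mathbf P=\mathbf Q^{\mathsf T}\mathbf Q$ with a constant complex matrix $\mathbf Q$, and take $\mathbf A_*=\mathbf Q\mathbf T\mathbf Q^{-1}=\mathbf Q^{-\mathsf T}(\mathbf P\mathbf T)\mathbf Q^{-1}$. ∎

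The entries of $\mathbf A_*$ may be substituted into any power series identity. Every term of the closed form then becomes an $S_n$-invariant element of $L$, and every nonzero argument $t_a$ in Eq. (3) has positive order.

The next lemma is classical in differential algebra [14]. We include its proof because it is used repeatedly.

**Lemma 3.** *Let $F$ be a field with a family of derivations whose common kernel is $C$.*

1. *A space $U$ of finitely supported vectors over $F$ that is stable under coordinatewise application of the derivations is spanned by vectors with coordinates in $C$.*
2. *If a subfield $F'$ is stable under the derivations, then $F'$ and $C$ are linearly disjoint over $F'\cap C$.*

*Proof.* By induction on the size of the support, $U$ is spanned by its nonzero vectors of minimal support. Scale such a vector so that one coordinate is $1$. Its derivatives lie in $U$ and have smaller support, so they vanish. This proves part 1. For part 2, apply part 1 over $F'$ to the space of $F'$-linear relations among finitely many elements of $C$. ∎

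**Lemma 4.** *The fields $L_1,\dots,L_n$ are linearly disjoint over $\mathbb C$. For every nonzero $g\in L$ there is an $L_1$-linear map $\pi:L\to L_1$ that commutes with $\partial_1$ and satisfies $\pi(g)\ne0$.*

*Proof.* By Lemma 3, $L_i$ is linearly disjoint over $\mathbb C$ from $\ker\partial_i$, which contains all the other $L_j$. This gives the first claim.

Expand the homogeneous components of each element of $L$ in the iterated Laurent series field $\mathbb C((\lambda_n))\cdots((\lambda_1))$. By Euler's identity, a component of degree $d$ contributes only monomials of total degree $d$. For fixed integers $b_2,\dots,b_n$, the coefficient of $\lambda_2^{b_2}\cdots\lambda_n^{b_n}$ is thus a Laurent series in $\lambda_1$. Taking this coefficient is $L_1$-linear and commutes with $\partial_1$. For some choice of the exponents it does not vanish on $g$. ∎

## 4 Function calls

Let $N$ be the normal Klein four-subgroup of $S_4$ if $(n,k)=(4,2)$, and the alternating group otherwise. In all cases $N$ is transitive and $[N,S_n]=N$.

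Consider a call with arguments $t=(t_1,\dots,t_k)$, evaluated on $\mathbf A_*$. If all $t_a$ vanish, its value is a constant and we disregard the call. Otherwise, define

$$
C(t)=\{c\in L:\ \nabla c\in\operatorname{span}_L(\nabla t_1,\dots,\nabla t_k)\}.
$$

This is a field. It is stable under $S_n$ because the $t_a$ are invariant. By the chain rule it contains $\hat\phi(t)$ for every power series $\hat\phi$, so it accounts for all possible primitives at once.

**Lemma 5.** *The group $N$ fixes every element of $C(t)$.*

*Proof.* Let $\kappa\subset\mathbb C(\lambda)$ be the residue field of $C(t)$. It consists of zero and the leading terms of the elements of order zero, and it is stable under $S_n$.

We first show that $\kappa$ has transcendence degree at most $k-1$. Suppose that $c_1,\dots,c_k\in C(t)$ have order zero and algebraically independent leading terms. Choose $t_a\ne0$. Since $\operatorname{lt}(t_a)$ has positive degree, the $k+1$ leading terms of $t_a,c_1,\dots,c_k$ are algebraically independent. Their Jacobian matrix has a nonzero minor of size $k+1$. This minor is the leading term of the corresponding minor for $t_a,c_1,\dots,c_k$. Thus $k+1$ gradients are linearly independent, which contradicts the definition of $C(t)$.

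If $k=1$, it follows that $\kappa=\mathbb C$. If $k\geq2$, the inequality $k-1<\operatorname{ed}(S_n)$ shows that a nontrivial normal subgroup of $S_n$ fixes $\kappa$, and every such subgroup contains $N$. In both cases $N$ fixes $\kappa$.

For $0\ne c\in C(t)$ and $\sigma\in N$, put $\chi_c(\sigma)=\operatorname{lt}(\sigma c/c)\in\kappa$. Since $N$ fixes $\kappa$, the map $\chi_c$ is a homomorphism, so its values are roots of unity. For the same reason, $\chi_c=\chi_{c'}$ whenever $c$ and $c'$ have equal order. For $\gamma\in S_n$ we obtain

$$
\chi_c(\gamma\sigma\gamma^{-1})=\chi_{\gamma c}(\gamma\sigma\gamma^{-1})=\gamma(\chi_c(\sigma))=\chi_c(\sigma).
$$

Hence $\chi_c$ is trivial on $[N,S_n]=N$. In other words, $N$ fixes the leading term of every nonzero element of $C(t)$.

Suppose now that $c'=\sigma c-c\ne0$, where $\sigma\in N$ has order $q$. The sum $\sum_{i=0}^{q-1}\sigma^ic'$ has leading term $q\operatorname{lt}(c')\ne0$. But this sum telescopes to zero, a contradiction. ∎

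*Remark (leading terms).* The gain of one dimension in passing to $\kappa$ parallels the relation between covariant dimension and essential dimension found by Kraft, Lötscher and Schwarz [15]. It depends on the positive order of $t_a$. The argument of the arccosine in Eq. (1) is homogeneous of degree zero and is not subject to this restriction.

Let $C_0,\dots,C_{m-1}$ be the fields of the successive calls, and set

$$
K_{j+1}=K_jC_j,\qquad j=0,\dots,m-1 .
$$

The arguments that define $C_j$ lie in $K_j$, and all terms of the closed form lie in $K_m$. By Lemma 5, **the group $N$ fixes $K_m$ pointwise**.

**Lemma 6.** *The following statements hold.*

1. *Each field $K_j(\lambda)$ is stable under $\partial_1,\dots,\partial_n$.*
2. *Each $C_j$ is the common kernel in $L$ of a family $\mathcal X_j$ of derivations $X=\sum_ix_i\partial_i$ with $x_i\in K_j(\lambda)$ and $X(K_j)\subset K_j$.*
3. *The element $f(\lambda_1)$ lies in $K_m(\lambda)$.*

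*Proof.* Let $Y_1,\dots,Y_n$ be the $\mathbb C(\lambda)$-linear combinations of the $\partial_i$ with $Y_ae_b=\delta_{ab}$. They preserve $K_0$. Assume that they preserve $K_j$.

Among the arguments that define $C_j$, choose $z_1,\dots,z_r$ whose gradients form a basis of the span of the $\nabla t_a$. Choose $z_{r+1},\dots,z_n$ among the $e_b$ so that all $n$ gradients form a basis of $L^n$. The matrix $(Y_az_b)$ is invertible over $K_j$. The derivations $X_a$ defined by $X_az_b=\delta_{ab}$ are therefore $K_j$-linear combinations of the $Y_b$, and conversely.

The $X_a$ commute, since their commutators are $L$-linear combinations of the $\partial_i$ that annihilate every $z_b$. The identity $\nabla c=\sum_a(X_ac)\nabla z_a$ shows that $C_j$ is the common kernel of $X_{r+1},\dots,X_n$. It follows that all $X_a$ preserve $C_j$, and so all $Y_a$ preserve $K_jC_j$. Induction gives parts 1 and 2.

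The elements $\operatorname{tr}(\mathbf A_*^{\,r}f(\mathbf A_*))=\sum_i\lambda_i^rf(\lambda_i)$, $0\le r<n$, lie in $K_m$. Solving this Vandermonde system gives part 3. ∎

## 5 Transcendental functions

Let $\Omega$ be the $L$-vector space of Kähler differentials of $L$ over $\mathbb C(\lambda)$, with universal derivation $\mathrm d:L\to\Omega$. No continuity is imposed on $\mathrm d$. We use the standard fact that elements of $L$ are algebraically independent over $\mathbb C(\lambda)$ if and only if their differentials are linearly independent [16, Thm. 16.14].

The $\partial_i$ and $S_n$ preserve $\mathbb C(\lambda)$. They therefore act on $\Omega$ by

$$
D_i(a\,\mathrm db)=(\partial_ia)\,\mathrm db+a\,\mathrm d(\partial_ib),\qquad
\sigma(a\,\mathrm db)=\sigma a\;\mathrm d(\sigma b);
$$

see [11, 12] for the operators $D_i$. We have $\sigma D_i\sigma^{-1}=D_{\sigma(i)}$. An $L$-subspace is called *$D$-stable* if all $D_i$ preserve it. A vector is called *horizontal* if all $D_i$ annihilate it. The same terms apply in quotients by $D$-stable subspaces.

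We compare two families of subspaces. The first describes functions of a single eigenvalue:

$$
T_i=\operatorname{span}_{L_i}\mathrm dL_i,\qquad V_i=\operatorname{span}_L\mathrm dL_i .
$$

If $B_i$ is a transcendence basis of $L_i$ over $\mathbb C(\lambda_i)$, then $\mathrm dB_i$ spans $T_i$. By Lemma 4, the sets $B_1,\dots,B_n$ together are algebraically independent over $\mathbb C(\lambda)$. Consequently

$$
V_i=L\otimes_{L_i}T_i,\qquad V_1\cap V_2=0 .\tag{5}
$$

Also $D_iT_i\subset T_i$, and $D_jT_i=0$ for $j\ne i$. In particular, $V_i$ is $D$-stable.

**Lemma 7.** *A $D$-stable subspace $U\subset V_i$ is spanned by $U\cap T_i$. If $U\subset V_1$ is $D$-stable and contains a vector $u\ne0$ with $D_1u=0$, then it contains a nonzero horizontal vector.*

*Proof.* In the basis $\mathrm dB_i$, the operators $D_j$ with $j\ne i$ act coordinatewise. The first claim is thus Lemma 3.

For the second claim, write $u=\sum_\alpha a_\alpha u_\alpha$ with linearly independent $u_\alpha\in U\cap T_1$. By Lemma 4 we can choose $\pi$ so that

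$$
h=(\pi\otimes1)u=\sum_\alpha\pi(a_\alpha)u_\alpha
$$

is nonzero. The map $\pi\otimes1:L\otimes_{L_1}T_1\to T_1$ commutes with $D_1$, so $D_1h=0$. Since $h\in U\cap T_1$, the other $D_j$ annihilate it as well. ∎

The second family describes what has been computed after $j$ calls:

$$
W_j=\operatorname{span}_L\mathrm dK_j,\qquad 0=W_0\subset W_1\subset\dots\subset W_m .
$$

The space $W_j$ contains the differential of every element of $K_j(\lambda)$. It is $D$-stable by Lemma 6, and it is preserved by $N$.

**Lemma 8.** *In $W_{j+1}/W_j$, every $\sigma\in N$ preserves each $D$-stable subspace and fixes each horizontal vector.*

*Proof.* The quotient has a basis of classes $\mathrm dc$ with $c\in C_j$. For $X=\sum_ix_i\partial_i\in\mathcal X_j$, put $D_X=\sum_ix_iD_i$. Since $Xc=0$ and $x_i\in K_j(\lambda)$,

$$
D_X\,\mathrm dc=\mathrm d(Xc)-\sum_i(\partial_ic)\,\mathrm dx_i\in W_j .
$$

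In this basis, $D_X$ therefore acts by applying $X$ to each coordinate. A horizontal vector has coordinates in $C_j$. By Lemma 3, a $D$-stable subspace is spanned by vectors with coordinates in $C_j$. By Lemma 5, all such vectors are fixed by $\sigma$. ∎

**Theorem 9.** *Under the standing assumption that $f(\mathbf A)$ has a formal closed form of arity $k$, the function $f$ is algebraic.*

*Proof.* By Lemma 6, $\mathrm df(\lambda_1)\in V_1\cap W_m$. It suffices to show that this intersection is zero. Then $f(\lambda_1)$ is algebraic over $\mathbb C(\lambda)$, and hence over $\mathbb C(\lambda_1)$ by Lemma 4.

Suppose otherwise, and choose $j$ with

$$
V_1\cap W_j=0,\qquad U:=V_1\cap W_{j+1}\ne0 .
$$

Choose $\sigma\in N$ with $\sigma(1)=2$. Then $V_2\cap W_j=0$ and $\sigma U=V_2\cap W_{j+1}$. By Lemma 7, $\sigma U$ contains a nonzero $u'\in T_2$, and this vector satisfies $D_1u'=0$.

By Lemma 8, $U$ and $\sigma U$ have the same image in $W_{j+1}/W_j$. Hence there is $u\in U$ with $u-u'\in W_j$. This $u$ is nonzero because $u'\notin W_j$. Moreover,

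$$
D_1u=D_1(u-u')\in V_1\cap W_j=0 .
$$

Lemma 7 now provides a nonzero horizontal vector $h\in U$.

The operator $\sigma-1$ maps horizontal vectors of $W_{i+1}$ to horizontal vectors of $W_i$, by Lemma 8. Thus $(\sigma-1)^{j+1}h=0$. Since $\sigma$ is a $\mathbb C$-linear operator of finite order, this implies $\sigma h=h$. But then $h\in V_1\cap V_2$, which contradicts Eq. (5). ∎

## 6 Algebraic functions

We now know that $f$ is algebraic, and we write $G=G_f$. The other branches of $f$ may be ramified at the origin. We first remove this ramification.

**Lemma 10.** *There is a real polynomial $\rho$ with $\rho(0)=0$ such that $f(\rho(u))$ has Galois group $G$ over $\mathbb C(u)$ and all its conjugates lie in $\mathbb C((u))$.*

*Proof.* By the Newton–Puiseux theorem, the splitting field $M$ of $f$ lies in $\mathbb C((x^{1/e}))$ for some $e$. Take a prime $p>\max(e,|G|)$ and put $\rho(u)=u^e+u^p$. The substitution $x^{1/e}=u(1+u^{p-e})^{1/e}$ identifies $\mathbb C((x^{1/e}))$ with $\mathbb C((u))$. The degree $[\mathbb C(u):\mathbb C(x)]=p$ is prime to $|G|$. Hence $M(u)/\mathbb C(u)$ has group $G$, with the same action on the conjugates of $f$. ∎

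The function $f(\rho(\mathbf A))$ also has a formal closed form of arity $k$. We may therefore assume that $M\subset\mathbb C((x))$.

Let $M_i\subset L_i$ be the copy of $M$ in the variable $\lambda_i$, and let $E=M_1\cdots M_n\subset L$. By Lemma 4, $E$ is the fraction field of $M_1\otimes_{\mathbb C}\dots\otimes_{\mathbb C}M_n$. It follows that

$$
\operatorname{Gal}(E/\mathbb C(\lambda))=G^n,\qquad \operatorname{Gal}(E/K_0)=G^n\rtimes S_n .
$$

Here $S_n$ acts by restriction from $L$ and permutes the factors of $G^n$. Define

$$
H_j=\operatorname{Gal}(E/E\cap K_j)\cong\operatorname{Gal}(EK_j/K_j).
$$

Every $H_j$ contains $N$, because $N$ fixes $K_j$.

**Lemma 11.** *The group $H_{j+1}$ is normal in $H_j$.*

*Proof.* Put $F=EK_j$. A derivation in $\mathcal X_j$ preserves $K_j$. In characteristic zero it extends uniquely to a finite extension, so it preserves $F$ and commutes with $\operatorname{Gal}(F/K_j)$. The field $C'=F\cap C_j$ is therefore stable under this Galois group, and $K_jC'/K_j$ is a Galois extension.

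By Lemma 3, $F$ and $C_j$ are linearly disjoint over $C'$. Hence $F$ and $K_jC_j$ are linearly disjoint over $K_jC'$, and in particular $F\cap K_{j+1}=K_jC'$. Thus $H_{j+1}$ corresponds to the normal subgroup $\operatorname{Gal}(F/K_jC')$. ∎

**Theorem 12.** *Under the standing assumption, if $N$ contains an element $\sigma$ of prime order $\ell$ with $\sigma(1)\ne1$, then $G$ is an $\ell$-group.*

*Proof.* Let $g\in G$ have order prime to $\ell$. Write the abelian group $Z=\langle g\rangle^n\subset G^n$ additively, with $\sigma$ acting by conjugation.

If $z\in Z\cap H_j$, then $(\sigma-1)z$ is the commutator of $\sigma\in H_{j+1}$ with $z$. By Lemma 11 it lies in $Z\cap H_{j+1}$. Starting from $Z\subset H_0$, we obtain $(\sigma-1)^mZ\subset H_m$.

The order of $Z$ is prime to $\ell$, so averaging over $\langle\sigma\rangle$ gives $Z=\ker(\sigma-1)\oplus(\sigma-1)Z$. The map $\sigma-1$ is bijective on the second summand. Therefore $(\sigma-1)Z\subset H_m$.

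Applying $\sigma-1$ to the element with $g^{-1}$ in the first position and the identity elsewhere, we find an element of $H_m\cap G^n$ whose first component is $g$. Viewed as an automorphism of $EK_m$, it fixes $K_m(\lambda)$. By Lemma 6 it fixes $f(\lambda_1)$, so $g$ fixes $f$.

The elements of order prime to $\ell$ thus generate a normal subgroup of $G$ that fixes $f$. Being normal, this subgroup fixes all conjugates of $f$, so it is trivial. Hence $G$ is an $\ell$-group. ∎

*Proof of necessity in Theorem 1.* By Theorem 9, $f$ is algebraic. For $n=3$, apply Theorem 12 with $\sigma=(1\,2\,3)$. For $(n,k)=(4,2)$, apply it with $\sigma=(1\,2)(3\,4)$. In all other cases $N$ contains both permutations. Then $G$ is both a $3$-group and a $2$-group, so it is trivial and $f$ is rational. ∎

## 7 Cube roots and square roots

It remains to show that the exceptional cases occur. For $z>-1$, let $\psi(z)$ be the solution of

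$$
4\psi^3-3\psi=z,\qquad \psi>\tfrac12 .
$$

It equals $\cos(\frac13\arccos z)$ for $z\le1$ and $\cosh(\frac13\operatorname{arcosh}z)$ for $z\ge1$. As a single primitive it is analytic, including at $z=1$, with $\psi'=1/(12\psi^2-3)$.

The scalar part of the following algorithm is Ramanujan's identity for the sum of the cube roots of the zeros of a cubic [17]. The last step applies the Cayley–Hamilton theorem, as Hoger and Carlson [3] did for the square root. The principal invariants of $\mathbf A$ are denoted by $I_1,I_2,\dots$.

> **Algorithm 1.** Evaluation of the cube root
>
> **Require:** $\mathbf A\in\mathbb R^{3\times3}$ with positive eigenvalues
>
> 1. $p=I_3^{1/3},\quad \alpha=I_1/p,\quad \beta=I_2/p^2$
> 2. $g=\alpha+\beta+3,\quad h=\alpha\beta+6(\alpha+\beta)+9$
> 3. $t=2\sqrt g\;\psi\big(h/(2g^{3/2})\big)$
> 4. $s=\big(I_1+3p(t+2)\big)^{1/3},\quad q=p(t+3)/s$
> 5. **return** $\big(s\mathbf A+(q^2-sp)\mathbf I\big)^{-1}\big((s^2-q)\mathbf A+pq\,\mathbf I\big)$

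**Lemma 13.** *Algorithm 1 returns $\mathbf A^{1/3}$. It is a closed form of arity one that is regular at every real $3\times3$ matrix with positive eigenvalues.*

*Proof.* Let $a,b,c>0$ be the eigenvalues of $\mathbf B=\mathbf A^{1/3}$. Define

$$
s=a+b+c,\qquad q=ab+bc+ca,\qquad p=abc,\qquad t=sq/p-3 .
$$

We show that the algorithm computes these quantities. Newton's identity for sums of cubes, applied to $(a,b,c)$ and to $(ab,bc,ca)$, gives

$$
s^3=I_1+3p(t+2),\qquad q^3=I_2+3p^2(t+2).
$$

Their product gives $(t+3)^3=(\alpha+6+3t)(\beta+6+3t)$, that is, $t^3-3gt=h$.

The numbers $\xi=a/b+b/c+c/a$ and $\eta=b/a+c/b+a/c$ satisfy $\xi+\eta=t$ and $\xi\eta=g$. Hence $t\ge2\sqrt g$. Step 3 therefore selects the correct root, and the argument of $\psi$ is at least $1$.

The Cayley–Hamilton theorem gives $s\mathbf B^2=\mathbf A+q\mathbf B-p\mathbf I$. Multiplying by $s\mathbf B$ and eliminating $\mathbf B^2$ yields

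$$
\big(s\mathbf A+(q^2-sp)\mathbf I\big)\mathbf B=(s^2-q)\mathbf A+pq\,\mathbf I .
$$

Since $q^2\ge3sp$, the matrix in parentheses on the left has positive eigenvalues and can be inverted by Cramer's rule. All radicands and denominators in the algorithm are positive. ∎

For example, $\mathbf A=\mathbf I$ gives $g=9$, $h=54$, $t=6$ and $s=q=3$. The algorithm forms neither an eigenvalue nor a discriminant.

**Lemma 14.** *The square root of a $4\times4$ matrix has a closed form of arity two, with holomorphic primitives, that is regular at $\mathbf I$.*

*Proof.* Let $s_1,\dots,s_4$ be the principal invariants of $\mathbf A^{1/2}$. Expanding squares and applying the Cayley–Hamilton theorem gives

$$
s_4=\sqrt{I_4},\qquad s_1=\sqrt{I_1+2s_2},\qquad s_3=\sqrt{I_3+2s_2s_4},
$$

$$
\mathbf A^{1/2}=(s_1\mathbf A+s_3\mathbf I)^{-1}(\mathbf A^2+s_2\mathbf A+s_4\mathbf I).
$$

Only $s_2$ is missing. We have $s_2=\sqrt{y_1}+\sqrt{y_2}+\sqrt{y_3}$, where $y_1=\lambda_1\lambda_2+\lambda_3\lambda_4+2s_4$ and $y_2,y_3$ correspond to the other two pairings. The elementary symmetric functions $P_1,P_2,P_3$ of the $y_i$ are polynomials in $I_1,\dots,I_4$ and $s_4$.

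Let $\Phi(\alpha,\beta)$ be the sum of the principal square roots of the zeros of $y^3-y^2+\alpha y-\beta$. By the residue theorem, $\Phi$ is holomorphic near $(1/3,1/27)$. Thus $s_2=\sqrt{P_1}\,\Phi(P_2/P_1^2,P_3/P_1^3)$ is regular at $\mathbf I$. ∎

By analytic continuation, both formulas also hold for complex symmetric matrices near $\mathbf I$.

*Proof of sufficiency in Theorem 1.* Call a holomorphic germ $g$ at $0$ *admissible* if $g(\mathbf A)$ has a regular closed form of arity $k$ at $\mathbf 0$. Polynomials are admissible. So are sums and products of admissible germs, and their quotients when the denominator does not vanish at $0$. This settles the rational case.

In the other two cases let $\ell=3$ or $\ell=2$, respectively. Take a tower (4) with $F_r=\mathbb C(x,f)$. Its elements are meromorphic germs at $0$. Let $\mathcal O_i$ be the ring of holomorphic germs in $F_i$, and assume that all its elements are admissible.

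After multiplication by a constant and a power of $x$, the generator $w=w_i$ satisfies $w(0)=1$. Then $w(\mathbf A)$ is the principal $\ell$-th root of $(w^\ell)(\mathbf A)$, and $w$ is admissible by Lemma 13 or Lemma 14. Hence every element of the ring

$$
R=\{P/Q:\ P,Q\in\mathcal O_i[w],\ Q(0)\ne0\}
$$

is admissible. Observe that

$$
\frac{w-1}{x}=\frac{(w^\ell-1)/x}{1+w+\dots+w^{\ell-1}}\in R .
$$

Each $P\in\mathcal O_i[w]$ has the form $P_0+(w-1)P_1$ with $P_0\in\mathcal O_i$ and $P_1\in\mathcal O_i[w]$. It follows that an element of $R$ that vanishes at $0$ is divisible by $x$ in $R$.

Every element of $\mathcal O_{i+1}$ has the form $x^{-d}P$ with $d\geq0$ and $P\in\mathcal O_i[w]$. Dividing $d$ times shows that it lies in $R$. By induction, $f\in\mathcal O_r$ is admissible. ∎

## 8 Application: Strain measures and automatic differentiation in mechanics

Let $\mathbf F$ be a deformation gradient, $\mathbf C=\mathbf F^{\mathsf T}\mathbf F$ the right Cauchy–Green tensor, and $\mathbf F=\mathbf R\,\mathbf C^{1/2}$ the polar decomposition. Closed forms in the nine entries of $\mathbf F$ are defined as in Section 2.

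**Corollary 15.** *Consider closed forms of arity one for $3\times3$ matrices that are regular at the identity.*

1. *For real $p$, the power $\mathbf C^p$ has such a form if and only if $p=a/3^b$ with integers $a$ and $b\ge0$. The same holds for the Ogden term $\operatorname{tr}\mathbf C^p$.*
2. *There is no such form for $\mathbf C^{1/2}$, $\log\mathbf C$, $\exp\mathbf C$, the Hencky term $\operatorname{tr}((\log\mathbf C)^2)$, or the rotation $\mathbf R(\mathbf F)$.*

*Proof.* The function $x^p$ is transcendental for irrational $p$. For rational $p$, its Galois group is cyclic of order equal to the reduced denominator. The functions $e^x$, $\log x$ and $2\log(x)/x$ are transcendental. The claims about matrix functions follow from Theorem 1. The claims about traces follow because the gradient of $\operatorname{tr}f(\mathbf C)$ is $f'(\mathbf C)$.

The Cholesky factor $\mathbf F$ of $\mathbf C$ has a closed form of arity one that is regular at $\mathbf I$. A regular closed form for the rotation would therefore give one for $\mathbf C^{1/2}=\mathbf R(\mathbf F)^{\mathsf T}\mathbf F$. ∎

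In particular, the simple root $\operatorname{tr}\mathbf C^{1/2}$ of the quartic in [7] is analytic at the undeformed state and expressible by radicals. Yet near that state it is not a superposition of arithmetic operations and $C^\infty$ functions of one variable.

For the standard functions in three dimensions, the triple eigenvalue is the only obstruction, and one more variable removes it.

**Lemma 16.** *Let $f$ be the exponential, the logarithm or a real power. Let $\mathbf A_0$ be symmetric, and positive definite in the last two cases. Then $f(\mathbf A)$ has a closed form that is regular at $\mathbf A_0$*

1. *of arity one, if $n=2$, or if $n=3$ and $\mathbf A_0$ is not a multiple of $\mathbf I$;*
2. *of arity $n-1$, if $n\ge2$ and $\mathbf A_0$ is a multiple of $\mathbf I$.*

*Proof.* For $n=2$, write the eigenvalues as $\mu\pm\sqrt y$, where $\mu$ and $y$ are polynomials in the entries. Then $f(\mathbf A)=a\mathbf I+b(\mathbf A-\mu\mathbf I)$ with

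$$
a=\frac{f(\mu+\sqrt y)+f(\mu-\sqrt y)}{2},\qquad
b=\frac{f(\mu+\sqrt y)-f(\mu-\sqrt y)}{2\sqrt y}.
$$

For the exponential, each coefficient is $e^\mu$ times an entire function of $y$. For a power or the logarithm, each is a power of $\mu$ times a function of $y/\mu^2$ that is holomorphic in the unit disk, apart from an additive term $\log\mu$.

For $n=3$ and $J_2(\mathbf A_0)>0$, fix a sign $\varepsilon$ with $\varepsilon J_3(\mathbf A_0)\ge0$. Then

$$
\lambda=\frac{I_1}{3}+2\varepsilon\sqrt{\frac{J_2}{3}}\;\psi\!\left(\varepsilon\frac{3\sqrt3\,J_3}{2J_2^{3/2}}\right)
$$

is a regular expression for an eigenvalue, which is simple because $\psi>\frac12$. Its projector $\mathbf E$ is the adjugate of $\lambda\mathbf I-\mathbf A$ divided by the trace of that adjugate. With $\mu=(I_1-\lambda)/2$ and $y=(\operatorname{tr}\mathbf A^2-\lambda^2)/2-\mu^2$, we obtain

$$
f(\mathbf A)=f(\lambda)\mathbf E+\big(a\mathbf I+b(\mathbf A-\mu\mathbf I)\big)(\mathbf I-\mathbf E).
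$$

For part 2, Hermite's contour formula for interpolation gives $f(\mathbf A)=\sum_{r<n}c_r\mathbf A^r$, where the $c_r$ are holomorphic functions of the $n$ principal invariants. One invariant can be made constant, by a shift for the exponential and by division by the trace in the other cases. ∎

At the identity, the least arity for the exponential and the logarithm is thus exactly two for $n=3$ and exactly three for $n=4$. For larger $n$ it lies between $\lfloor n/2\rfloor+1$ and $n-1$.

The obstruction is also visible in finitely many derivatives at the single point $\lambda_0\mathbf I$.

**Corollary 17.** *Let $n$, $k$, $f$ and $\lambda_0$ be as in Theorem 1, and suppose that $f$ does not satisfy the corresponding condition. For every $s$ there is an $r$ such that no closed form of arity $k$ and length at most $s$, regular at $\lambda_0\mathbf I$, has the same Taylor polynomial of degree $r$ there as $f(\mathbf A)$.*

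*Proof.* There are finitely many ways to choose the types of at most $s$ operations, their operands and the output positions. Fix one. Regard the constants and the coefficients of the series $\hat\phi$ in Eq. (3) as unknowns. Matching one Taylor coefficient of the output is a polynomial equation in finitely many of them.

If the equations were solvable up to every order, they would generate a proper ideal in a polynomial ring in countably many variables over $\mathbb C$. The residue field of a maximal ideal containing it has at most countable dimension over $\mathbb C$. It equals $\mathbb C$, since a transcendental element $z$ would give uncountably many linearly independent elements $1/(z-c)$. All the equations would then have a common solution. This solution is a formal closed form, contrary to Theorem 1. ∎

*Remark (branches and iterations).* Ordinary automatic differentiation applies the chain rule to the operations executed at the given input. Consider a program with primitives of one variable for the $3\times3$ square root, logarithm or exponential. Suppose that it terminates at $\mathbf I$ and that its control flow does not depend on the requested order of differentiation. By Corollary 17, it either evaluates a primitive at a nonsmooth point or returns a wrong derivative of some order at $\mathbf I$. Any *prescribed* finite number of derivatives at $\mathbf I$ can still be obtained by switching to a Taylor polynomial.

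## 9 Conclusion

We have classified the analytic functions $f$ for which $f(\mathbf A)$ has a closed form that is regular at a multiple of the identity, for all $n\ge3$ and all arities up to $\operatorname{ed}(S_n)$. With smooth primitives of one variable, no rearrangement of the eigenvalue formulas, and no other finite formula, removes the singular steps from the $3\times3$ square root, logarithm, exponential or polar rotation. Cube roots account for all nonrational exceptions in three dimensions, and Algorithm 1 evaluates the basic one regularly on the whole positive definite cone. A symbolic framework that needs the other standard $3\times3$ functions with correct derivatives of all orders must provide primitives of two variables, and these suffice.

Three questions remain open. We have not determined the least arity for the exponential when $n\ge5$. We have no explicit bound for the order $r$ in Corollary 17. Finally, our results do not exclude arbitrarily long exact formulas whose primitives have only a fixed finite number of derivatives.
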